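\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tP}{\tilde{\Pi}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spn}{sp}

\title{Time-Uniform Error Bounds in the Heavy Traffic Diffusion Limit for a Closed Queueing Network with Single-Server and Infinite-Server Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify the heavy traffic limit of Alwan and Ata for a closed network of $n$ jobs with critically loaded single-server stations, infinite-server stations, exponential service times, and irreducible routing. For bounded scaled initial states, we couple the network with its limit so that the expected uniform error on every unit time interval is $O(\log n/\sqrt n)$. This order is optimal. If one single-server station can be reached in one trip from every single-server station, then the optimal queue length error on $[0,T]$ has order $\log(nT)/\sqrt n$ for $1\le T\le e^{cn}$, and the approximation holds on $[0,T_n]$ if and only if $\log T_n=o(\sqrt n)$. Without such a station, our long-horizon bounds are within a factor $\log n$ of each other.
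\end{abstract}

\section{Introduction}

This paper determines how accurate the diffusion approximation of a closed queueing network is, and for how long it remains accurate. The network is that of Alwan and Ata \cite{AA}. Each of $n$ jobs alternates between single-server stations, whose service rates are proportional to $n$ and which are critically loaded, and infinite-server stations, whose rates are fixed. All service times are exponential. In the ride-hailing interpretation, a job is a vehicle, a single-server station is a region in which vehicles wait, and a visit to an infinite-server station is a trip.

Theorem 1 of \cite{AA} shows that the scaled queue length and idleness processes converge weakly to a reflected diffusion. It gives no rate, and it concerns bounded time intervals. We strengthen it in both respects. For irreducible routing and bounded scaled initial states, we prove the following.
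\begin{enumerate}
\item There is a coupling on $[0,\infty)$ under which the expected uniform error on $[t,t+1]$, in the queue lengths and the idleness increments, is $O(\log n/\sqrt n)$ uniformly in $t$.
\item Under every coupling, the queue length error on $[0,T]$ is at least of order $\log(nT)/\sqrt n$ with high probability, for $1\le T\le e^{cn}$.
\item This lower bound is attained for all these $T$ if the network has a \emph{hub}: a region that is a possible destination of trips from every region, itself included. The diffusion then approximates the queue lengths on $[0,T_n]$ exactly when $\log T_n=o(\sqrt n)$.
\end{enumerate}
A hub exists, for example, if there is only one infinite-server station, or if every origin--destination pair has positive demand. Without a hub, our upper bound on long horizons loses up to a factor $\log n$. We do not know whether this loss is necessary.

There are two difficulties. First, idleness perturbs the servers' clocks by order $n^{-1/2}$, and reading a Brownian motion at such a perturbed time changes it by order $n^{-1/4}$. We avoid this loss by constructing the Brownian motion backward in time, so that each perturbation is spread over the future. Second, the drift of the limit does not depend on the single-server queue lengths, so errors can persist while these queues stay positive. We show that the difference of two regulated paths follows an averaging dynamics. This gives contraction at random times and, in the presence of a hub, a Lipschitz constant for the regulator map that does not depend on the horizon.

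\subsection{Literature Review}

Diffusion limits for closed networks with one infinite-server station were obtained by Kogan, Liptser and Smorodinskii \cite{KLS} and Kogan and Liptser \cite{KL}. Krichagina and Puhalskii \cite{KP} allow general service times at the infinite-server station, a direction that we do not pursue. The model with several infinite-server stations, its limit, and the well-posedness of its regulator equations come from \cite{AA}.

Logarithmic coupling errors originate with Koml\'os, Major and Tusn\'ady \cite{KMT}. Strong approximations of networks of single-server queues are given by Horv\'ath \cite{Ho}, Chen and Mandelbaum \cite{CM}, and Bashtova and Lenena \cite{BL}. For general routing, their errors are no smaller than $n^{-1/4}$ on the diffusion scale. Mandelbaum, Massey and Reiman \cite{MMR} treat Markovian service networks with Lipschitz transition rates, whose limits have no reflection.

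The results closest in form to ours concern density-dependent Markov chains with smooth rates. Kurtz \cite{Ku} obtains the error $\log n/\sqrt n$ on bounded intervals. Prodhomme \cite{Pr} concatenates such couplings and reaches horizons $\exp(o(\sqrt n))$ when the fluid equilibrium is linearly stable. We borrow the idea of concatenation. These theorems do not apply here, because our transition rates are discontinuous on the boundary that contains the fluid equilibrium.

Several other ideas in the proofs have earlier sources. Our coupling is a pathwise form of Lindeberg's replacement method, with smoothing by a Gaussian future as in Bolthausen \cite{Bo}. Each replacement uses the innovation process of filtering theory \cite{LS}. Related stochastic localization arguments are used for central limit theorems by Eldan, Mikulincer and Zhai \cite{EMZ}. Contraction of reflected Brownian motions after visits to every face appears in Blanchet and Chen \cite{BC} and Banerjee and Budhiraja \cite{BB}. Horizon-free Lipschitz bounds for Skorokhod maps are studied by Dupuis and Ishii \cite{DI}, and asynchronous averaging by Lubachevsky and Mitra \cite{LM}. Our lower bound adapts the classical argument based on the Erd\H{o}s--R\'enyi law \cite{ER}.

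Section \ref{s:model} describes the network, and Section \ref{s:main} states the main results. Section \ref{s:aux} collects estimates for the regulator map and a coupling for martingales. Section \ref{s:proof} proves the main results. The auxiliary results are proved in Appendices \ref{a:lip}--\ref{a:mart}.

\medskip
\noindent\textbf{Notation and Technical Preliminaries.} We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $e_a$ for a unit vector, and $\Id$ for the identity matrix. For a function $f$, set
\[
\|f\|_T=\sup_{0\le t\le T}|f(t)|,\qquad \osc(f;A)=\sup_{s,t\in A}|f(t)-f(s)|.
\]
The span of a vector is $\spn(w)=\max_a w_a-\min_a w_a$. Unless stated otherwise, $c$, $C$ and $n_0$ denote positive constants that depend only on the rates and routing probabilities of Section \ref{s:prim}. Unnumbered constants may change from line to line.

\section{Queueing Network Model}\label{s:model}

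\subsection{Model Primitives}\label{s:prim}

Let $\cJ$ and $\cK$ be disjoint, finite, nonempty sets of single-server and infinite-server stations, and let $d=|\cJ|+|\cK|$. The index $j$ ranges over $\cJ$, the index $k$ over $\cK$, and $a,b$ over all stations. We are given rates $\mu_j>0$ and $\eta_k>0$ and stochastic matrices $(p_{jk})$ and $(q_{kj})$. A job leaving $j$ moves to $k$ with probability $p_{jk}$, and a job leaving $k$ moves to $j$ with probability $q_{kj}$.

Let $\Pi=(\pi_{ab})$ be the $d\times d$ stochastic matrix with $\pi_{jk}=p_{jk}$, $\pi_{kj}=q_{kj}$, and all other entries zero. Let $\mathcal R=\{(a,b):\pi_{ab}>0\}$. A station $j_0\in\cJ$ is a \emph{hub} if
\begin{equation}\label{hub}
\sum_{k}p_{jk}q_{kj_0}>0\quad\text{for every } j\in\cJ .
\end{equation}

\subsection{State Dynamics}

The $n$th network contains $n$ jobs. Its state $X^n=(Q^n,V^n)$ lists the numbers of jobs at the single-server and infinite-server stations. A single server works exactly when its queue is nonempty. Thus $X^n$ is a Markov chain in which a job moves from $a$ to $b$ at rate $\pi_{ab}\gamma_a^n(t)$, where
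\[
\gamma^n_j(t)=n\mu_j\mathbf 1\{Q^n_j(t)>0\},\qquad \gamma^n_k(t)=\eta_kV^n_k(t).
\]
The total jump rate is at most $Cn$. Let $N^n_{ab}(t)$ count the moves from $a$ to $b$ up to time $t$, and let $I^n_j(t)=\int_0^t\mathbf 1\{Q^n_j(s)=0\}\,ds$ be the cumulative idleness.

\section{Heavy Traffic Assumption and Main Results}\label{s:main}

Set $\lambda_j=\mu_j$, $\lambda_k=\sum_j\mu_jp_{jk}$, and $m_k=\lambda_k/\eta_k$. The next two assumptions hold throughout. The first is the heavy traffic condition of \cite{AA}.

\begin{assumption}[Heavy Traffic]\label{as:ht}
We have $\Pi^\top\lambda=\lambda$ and $\sum_km_k=1$.
\end{assumption}

\begin{assumption}[Irreducibility]\label{as:irr}
The matrix $\Pi$ is irreducible.
\end{assumption}

Given Assumption \ref{as:ht}, Assumption \ref{as:irr} excludes only infinite-server stations that receive no jobs and networks made of parts that never exchange jobs. It implies that $m_k>0$ for all $k$.

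Define the diffusion-scaled processes
\[
\hat Q^n_j=Q^n_j/\sqrt n,\qquad \hat V^n_k=(V^n_k-nm_k)/\sqrt n,\qquad \hat I^n_j=\sqrt n\,I^n_j .
\]
The process $\hat X^n=(\hat Q^n,\hat V^n)$ satisfies $|\hat X^n|\le C\sqrt n$ and takes values in
\[
\mathbb S=\{x\in\mathbb H:x_j\ge0\text{ for all }j\in\cJ\},\qquad\text{where }\ \mathbb H=\Big\{x\in\R^d:\sum_ax_a=0\Big\}.
\]
Its initial state $x_0=\hat X^n(0)$ is deterministic and may depend on $n$. For $(a,b)\in\mathcal R$, define the martingale
\[
\hat M^n_{ab}(t)=(n\lambda_a\pi_{ab})^{-1/2}\Big(N^n_{ab}(t)-\pi_{ab}\int_0^t\gamma^n_a(s)\,ds\Big).
\]
Let $G$ be the matrix with columns $\sqrt{\lambda_a\pi_{ab}}\,(e_b-e_a)$, $(a,b)\in\mathcal R$. By irreducibility, its range is $\mathbb H$.

An \emph{input} is a right-continuous path $z$ in $\mathbb H$ with left limits and $z(0)\in\mathbb S$. A \emph{solution} for $z$ is a pair $(x,y)$ such that $x$ takes values in $\mathbb S$, each $y_j$ is continuous and nondecreasing with $y_j(0)=0$, and
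\begin{gather}
x=z+(\Pi^\top-\Id)u,\qquad u_j=-\mu_jy_j,\qquad u_k(t)=\eta_k\int_0^tx_k(s)\,ds,\label{reg}\\
\int_0^\infty\mathbf 1\{x_j(t)>0\}\,dy_j(t)=0.\label{comp}
\end{gather}
These are the regulator equations of \cite{AA}. By \cite[Propositions 1 and 3]{AA}, every continuous input has a unique solution, and that solution is continuous.

If $u$ is formed from $(\hat X^n,\hat I^n)$ as in \eqref{reg}, then
\begin{equation}\label{clock}
\int_0^t\gamma^n_a(s)\,ds=n\lambda_at+\sqrt n\,u_a(t).
\end{equation}
Since $\Pi^\top\lambda=\lambda$, it follows that $(\hat X^n,\hat I^n)$ is a solution for the input $x_0+G\hat M^n$. The limit $(X^*,I^*)$, with $X^*=(Q^*,V^*)$, is the solution for $x_0+GW$, where $W$ is a standard Brownian motion in $\R^{\mathcal R}$.

The covariance matrix $\Sigma=GG^\top$ has entries $\Sigma_{aa}=2\lambda_a$ and $\Sigma_{jk}=-\mu_jp_{jk}-\lambda_kq_{kj}$, as in \cite{AA}. Its entries for two distinct stations of the same type are zero. The formulas printed in \cite{AA} for these last entries omit the negative correlation between the coordinates of a routing vector. Conservation of jobs forces the rows of $\Sigma$ to sum to zero, which confirms the correction.

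We measure the error on a unit interval by
\[
\mathcal E^n(t)=\sup_{t\le s\le t+1}|\hat X^n(s)-X^*(s)|+\osc\big(\hat I^n-I^*;[t,t+1]\big).
\]
Set $\kappa_n=1$ if the network has a hub, and $\kappa_n=\log n$ otherwise.

\begin{theorem}\label{t:up}
Under Assumptions \ref{as:ht} and \ref{as:irr}, for every $n\ge n_0$ and every initial state $x_0$, the $n$th network and $W$ can be coupled so that
\begin{equation}\label{up}
\PP\Big(\mathcal E^n(t)>C\,\frac{\log n+\kappa_n\theta}{\sqrt n}\Big)\le Ce^{-\theta}
\qquad\text{for all }t\ge0\text{ and }\theta\ge|x_0|^2 .
\end{equation}
\end{theorem}

\begin{theorem}\label{t:low}
Under Assumptions \ref{as:ht} and \ref{as:irr}, let $n\ge n_0$ and $T\ge1$ satisfy $|x_0|^2\le\log(nT)\le cn$. Then, for every coupling and every station $a$,
\[
\PP\Big(\|\hat X^n_a-X^*_a\|_T\ge c\,\frac{\log(nT)}{\sqrt n}\Big)\ge1-\frac{C}{nT}.
\]
\end{theorem}

\begin{corollary}\label{cor}
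Suppose that Assumptions \ref{as:ht} and \ref{as:irr} hold and that $|x_0|$ is bounded in $n$. Let the constants also depend on this bound, and let $n\ge n_0$.
\begin{enumerate}
\item[(a)] The infimum over couplings of $\sup_{t\ge0}\EE\,\mathcal E^n(t)$ lies between $c\log n/\sqrt n$ and $C\log n/\sqrt n$.
\item[(b)] For $1\le T\le e^{cn}$, the infimum over couplings of $\EE\|\hat X^n-X^*\|_T$ lies between $c\log(nT)/\sqrt n$ and $C\kappa_n\log(nT)/\sqrt n$.
\item[(c)] Let $T_n\ge1$. If there is a hub, then couplings with $\|\hat X^n-X^*\|_{T_n}\to0$ in probability exist if and only if $\log T_n=o(\sqrt n)$. Without a hub, this condition is necessary, and $\log T_n=o(\sqrt n/\log n)$ is sufficient.
\end{enumerate}
\end{corollary}

For irreducible networks, Theorem \ref{t:up} contains the weak convergence theorem of \cite{AA}. Indeed, the error in $(\hat X^n,\hat I^n)$ on $[0,T]$ is at most $2\sum_{l=0}^{\lfloor T\rfloor}\mathcal E^n(l)$. Weakly convergent random initial states are handled by conditioning and Lemma \ref{l:lip}(a) below. For idleness, the time-uniform bound concerns increments and not the cumulative process.

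\section{Auxiliary Results}\label{s:aux}

Let $\Lambda=\operatorname{diag}(\lambda)$, and let $\tP=\Lambda^{-1}\Pi^\top\Lambda$ be the time reversal of $\Pi$. It is stochastic and irreducible, with entries $\tilde\pi_{ab}=\lambda_b\pi_{ba}/\lambda_a$. The matrix $\Lambda(\tP-\Id)=(\Pi^\top-\Id)\Lambda$ has range $\mathbb H$, and its kernel consists of the constant vectors. Hence
\[
\|\Lambda(\tP-\Id)w\|_*:=\spn(w)
\]
defines a norm on $\mathbb H$. It is equivalent to $|\cdot|$.

\begin{lemma}\label{l:lip}
Let $(x,y)$ and $(x',y')$ be solutions for inputs $z$ and $z'$.
\begin{enumerate}
\item[(a)] For all $T\ge0$,
\[
\|x-x'\|_T+\|y-y'\|_T\le C|x(0)-x'(0)|+C(1+T)\osc(z-z';[0,T]).
\]
\item[(b)] If $z-z'$ is constant, then $\|x(t)-x'(t)\|_*$ is nonincreasing in $t$.
\item[(c)] For $s\le t$, we have $|y(t)-y(s)|\le C\osc(z;[s,t])+C\int_s^t|x(r)|\,dr$.
\end{enumerate}
\end{lemma}

A hub removes the dependence on $T$ from the bound on the state.

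\begin{proposition}\label{p:hub}
Suppose that the network has a hub. If $(x,y)$ and $(x',y')$ are solutions for inputs with $z(0)=z'(0)$, then $\|x-x'\|_T\le C\|z-z'\|_T$ for all $T\ge0$.
\end{proposition}

Lemma \ref{l:lip} and Proposition \ref{p:hub} are proved in Appendix \ref{a:lip}. The next result gives two situations in which solutions move strictly closer.

\begin{proposition}\label{p:con}
There is $\rho\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] The solution for a constant input satisfies $\|x(d)\|_*\le\rho\|x(0)\|_*$.
\item[(b)] For every $R>0$ there is a set $\mathcal T_R$ of continuous paths $\omega:[0,d]\to\R^{\mathcal R}$ with $\omega(0)=0$, of positive Wiener measure, such that the following holds. If $\omega\in\mathcal T_R$, $x(0),x'(0)\in\mathbb S$, and $|x'(0)|\le R$, then the solutions for $x(0)+G\omega$ and $x'(0)+G\omega$ satisfy
\[
\|x(d)-x'(d)\|_*\le D-(1-\rho)\min\{D,1\},\qquad D=\|x(0)-x'(0)\|_* .
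\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{a:con}.
\end{proof}

The last result couples a martingale with a Brownian motion run at constant speed. The conditional covariances may deviate from the identity, provided that the total deviation over each interval is controlled by the oscillation of the martingale there. Lemma \ref{l:lip}(c) will supply this control for the deviations caused by idleness.

\begin{proposition}\label{p:mart}
Let $N\ge3$, and let $S_i=\xi_1+\dots+\xi_i$, $0\le i\le N$, be an $(\cF_i)$-martingale in $\R^q$ with $\EE[e^{2|\xi_i|}\mid\cF_{i-1}]\le\Theta$. Put
\[
\delta_i=\big|\EE[\xi_i\xi_i^\top\mid\cF_{i-1}]-\Id\big|.
\]
On an extension of the probability space there is a standard Brownian motion $B$ with the following property. Let $L\ge\log N$ and $A\ge1$, let $b_1,\dots,b_N$ be nonnegative random variables, and let $\mathcal G$ be an event on which $\sum_ib_i^2\le L$ and
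\begin{equation}\label{defect}
\sum_{s<i\le t}\delta_i\le A\Big(L+\osc(S;\{s,\dots,t\})+\sum_{s<i\le t}b_i\Big)
\end{equation}
for all integers $0\le s<t\le N$. Then
\[
\PP\Big(\mathcal G\cap\Big\{\max_{i\le N}|S_i-B(i)|>CL\Big\}\Big)\le Ce^{-L},
\]
where $C$ depends only on $q$, $\Theta$ and $A$.
\end{proposition}
\begin{proof}
See Appendix \ref{a:mart}.
\end{proof}

\section{Main Convergence Results}\label{s:proof}

Section \ref{s:bounds} bounds the two scaled processes separately. Section \ref{s:coupling} constructs the coupling, and Section \ref{s:low} proves the lower bound. For $l\ge1$, we call $[(l-1)d,ld]$ the $l$th \emph{slot}. We use freely that a solution observed from time $s$ onward, with $y(s)$ subtracted from $y$, is a solution for the input $x(s)+z(s+\cdot)-z(s)$.

\subsection{Bounds on the Diffusion Scaled Processes}\label{s:bounds}

\begin{lemma}\label{l:energy}
Let $X$ be either $\hat X^n$ or $X^*$, and let $h_l$ be the supremum of $|X|$ over slot $l$. For every finite set $\mathcal W$ of slots and every $\theta\ge0$,
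\[
\PP\Big(\sum_{l\in\mathcal W}h_l^2>C\big(|\mathcal W|+|x_0|^2+\theta\big)\Big)\le e^{-\theta}.
\]
\end{lemma}

\begin{proof}
Let $o_l$ be the oscillation of the input over slot $l$. On this slot, compare $X$ with the solution for the constant input $X((l-1)d)$. Lemma \ref{l:lip}(a) and Proposition \ref{p:con}(a) give
\[
\|X(ld)\|_*\le\rho\|X((l-1)d)\|_*+Co_l,\qquad h_l\le C\|X((l-1)d)\|_*+Co_l .
\]
By iteration and the Cauchy--Schwarz inequality, $h_l^2\le C\rho^l|x_0|^2+C\sum_{i\le l}\rho^{l-i}o_i^2$. Therefore
\[
\sum_{l\in\mathcal W}h_l^2\le C|x_0|^2+C\sum_i\vartheta_io_i^2,\qquad \vartheta_i=(1-\rho)\sum_{l\in\mathcal W,\ l\ge i}\rho^{l-i}.
\]
Here $0\le\vartheta_i\le1$ and $\sum_i\vartheta_i\le|\mathcal W|$.

Conditionally on the past at time $(i-1)d$, the variable $e^{co_i^2}$ has mean at most $C$. This is clear for the input $GW$. The martingale $G\hat M^n$ has jumps of size at most $C/\sqrt n$, and its predictable quadratic variation grows at rate at most $C$. Bernstein's inequality thus bounds the conditional probability of $\{o_i>s\}$ by $C\exp(-cs^2/(1+s/\sqrt n))$. Moreover, $o_i\le C\sqrt n$ by \eqref{reg}, because $|\hat X^n|\le C\sqrt n$ and $u$ is $C\sqrt n$-Lipschitz. So the tail is Gaussian in this case too.

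By Jensen's inequality, $e^{c\vartheta_io_i^2}$ has conditional mean at most $C^{\vartheta_i}$. Hence $\EE\exp(c\sum_i\vartheta_io_i^2)\le C^{|\mathcal W|}$, and Markov's inequality completes the proof.
\end{proof}

Given $R$, call slot $l$ \emph{good} if $|X^*((l-1)d)|\le R$ and the increment path of $W$ over the slot lies in $\mathcal T_R$.

\begin{lemma}\label{l:good}
One can fix $R$ so that the following holds for every integer $l_*\ge0$ and every $\theta\ge|x_0|^2$. With probability at least $1-Ce^{-\theta}$, for all $1\le s\le l_*$, at least $cs-2\theta$ of the slots $l_*-s+1,\dots,l_*$ are good.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:energy} to $X^*$ with $s+\theta$ in place of $\theta$. Outside an event of probability $e^{-s-\theta}$, the sum of $h_l^2$ over these $s$ slots is at most $C_1(s+\theta)$. Take $R^2=2C_1$. The number $A_s$ of these slots that begin with $|X^*|\le R$ is then at least $(s-\theta)/2$.

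Let $\alpha$ be the Wiener measure of $\mathcal T_R$, and let $\Gamma_s$ count the good slots among the $s$ slots. The process $X^*$ is adapted to $W$, and $1-\alpha(1-e^{-1})\le e^{-\alpha/2}$. Successive conditioning gives $\EE\exp(\alpha A_s/2-\Gamma_s)\le1$. Outside a further event of probability $e^{-\alpha s/8-\theta}$, we therefore have
\[
\Gamma_s\ge\alpha A_s/2-\alpha s/8-\theta\ge\alpha s/8-2\theta .
\]
Summing the exceptional probabilities over $s$ proves the lemma.
\end{proof}

\subsection{Coupling of the Diffusion Scaled Processes}\label{s:coupling}

We first couple the driving noises on a finite interval. The constants below do not depend on its length.

\begin{lemma}\label{l:block}
For every $n\ge3$, every integer $T\ge1$, and every initial state, the network can be coupled with a standard Brownian motion $W$ and a random variable $Z\ge0$ so that $\EE e^Z\le C$ and
\[
\sqrt n\,\|\hat M^n-W\|_T\le C\Big(\log(nT)+\int_0^T|\hat X^n(s)|^2ds+Z\Big).
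\]
\end{lemma}

\begin{proof}
Let $N=nT$, $M=\sqrt n\,\hat M^n$, and $S_i=M(i/n)$. Let $\cF_i$ be the history of the network up to time $i/n$. Given $\cF_{i-1}$, the number of jumps in the interval $J_i=[(i-1)/n,i/n]$ is dominated by a Poisson variable of mean $C$. Consequently,
\begin{equation}\label{cell}
\EE\big[e^{2\osc(M;J_i)}\mid\cF_{i-1}\big]\le C .
\end{equation}
Let $B$ be the Brownian motion of Proposition \ref{p:mart}, and put $W(t)=B(nt)/\sqrt n$. Define
\[
H=\int_0^T|\hat X^n|^2,\qquad b_i=\sqrt n\int_{J_i}|\hat X^n|,\qquad \chi_i=b_i+\sqrt n\sum_j\osc(\hat I^n_j;J_i).
\]
Then $\sum_ib_i^2\le H$, and $0\le\chi_i\le C_2$ for a constant $C_2$. The coordinates of $M$ have no common jumps, so they are orthogonal martingales. By \eqref{clock}, we have $\delta_i\le C\bar\chi_i$, where $\bar\chi_i=\EE[\chi_i\mid\cF_{i-1}]$.

Fix $L\ge\log N$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the variable $\exp(\sum_{s<i\le t}(\bar\chi_i/2-\chi_i)/C_2)$ has mean at most one. Use this fact, \eqref{cell}, and Gaussian tails in a union bound. Outside an event of probability $Ce^{-L}$, we have, for all $s<t$ and all $i$,
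\[
\sum_{s<i\le t}\bar\chi_i\le2\sum_{s<i\le t}\chi_i+CL,\qquad \osc(M;J_i)+\osc(B;[i-1,i])\le CL .
\]
By Lemma \ref{l:lip}(c),
\[
\sum_{s<i\le t}\chi_i\le C\osc(M;[s/n,t/n])+C\sum_{s<i\le t}b_i .
\]
Together, these bounds give \eqref{defect} with a constant $A$. Write $\Xi=\sqrt n\|\hat M^n-W\|_T$. Proposition \ref{p:mart} now yields
\begin{equation}\label{blocktail}
\PP(\Xi>C_3L,\ H\le L)\le Ce^{-L}\qquad\text{for all }L\ge\log N .
\end{equation}

Set $Z=\frac12(\Xi/C_3-H-\log N-1)^+$. For $\theta\ge0$, split the event $\{2Z>\theta\}$ according to $i=\lfloor H\rfloor$, and apply \eqref{blocktail} with $L=i+1+\log N+\theta$. This gives $\PP(2Z>\theta)\le Ce^{-\theta}$, so $\EE e^Z\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:up}]
\emph{Step 1: the coupling.} Put $\ell=\lceil\log n\rceil$ if there is a hub, and $\ell=1$ otherwise. Then $(\log n)/\ell\le\kappa_n$. Divide time into consecutive \emph{blocks} of $\ell$ slots.

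On each block, conditionally on everything constructed earlier, use the coupling of Lemma \ref{l:block} with $T=\ell d$, started from the current state of the network. By the Markov property, the concatenated network has the correct law. Each Brownian piece is independent of the earlier ones, so their concatenation $W$ is a standard Brownian motion.

Let $H_i$ be the integral of $|\hat X^n|^2$ over block $i$, and let $Z_i$ be the variable supplied by Lemma \ref{l:block}. Given the earlier blocks, $e^{Z_i}$ has mean at most $C$. The oscillation of $\hat M^n-W$ over block $i$ is at most $C\varepsilon_i$, where
\[
\varepsilon_i=(\log n+H_i+Z_i)/\sqrt n .
\]

\emph{Step 2: a recursion for the error.} Define a right-continuous process $\tilde X$ that is reset to $\hat X^n$ at the start of each block and, within the block, is the solution driven by the increments of $GW$. On block $i$ we have $|\tilde X-\hat X^n|\le C\varepsilon_i$, and the jump of $\tilde X$ at the end of the block is at most $C\varepsilon_i$. This follows from Proposition \ref{p:hub} if there is a hub, and from Lemma \ref{l:lip}(a) with $T=d$ otherwise.

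Let $D_l=\|\tilde X(ld)-X^*(ld)\|_*$, so that $D_0=0$. By Lemma \ref{l:lip}(b) and Proposition \ref{p:con}(b),
\begin{equation}\label{rec}
D_l\le D_{l-1}-(1-\rho)\min\{D_{l-1},1\}\,\mathbf 1\{\text{slot $l$ is good}\}+C\varepsilon_{l/\ell},
\end{equation}
where the last term is present only when $\ell$ divides $l$.

\emph{Step 3: the accumulated errors.} Fix $t\ge0$ and $\theta\ge|x_0|^2$, and let $l_*=\lfloor t/d\rfloor$. For $0\le s\le l_*$, let $\mathcal B_s$ be the set of blocks that contain one of the slots $l_*-s+1,\dots,l_*+2$. There are at most $s/\ell+4$ such blocks, and they contain at most $s+4\ell$ slots.

Bound the sum of the $H_i$ by Lemma \ref{l:energy} and the sum of the $Z_i$ by Markov's inequality, allowing failure probability $e^{-s-\theta}$ in each case. With probability at least $1-Ce^{-\theta}$, we obtain
\begin{equation}\label{acc}
\sum_{i\in\mathcal B_s}\varepsilon_i\le C\,\frac{\log n+\kappa_n(s+\theta)}{\sqrt n}\qquad\text{for all }0\le s\le l_* .
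\end{equation}
We work on the intersection of this event with the event of Lemma \ref{l:good}.

\emph{Step 4: solving the recursion.} Let $\beta=C_4\kappa_n/\sqrt n$, where $C_4$ is chosen below and $n_0$ is then taken so large that $\beta\le1$. Let $l_*-s$ be the last index $l\le l_*$ with $D_l\le\beta$. If $s=0$, then $D_{l_*}\le\beta$.

Otherwise, sum \eqref{rec} over the slots $l_*-s+1,\dots,l_*$. Each of them except the first starts with $D_{l-1}>\beta$. Hence
\[
D_{l_*}\le\beta+C\,\frac{\log n+\kappa_n(s+\theta)}{\sqrt n}-(1-\rho)\beta\,(cs-2\theta-1).
\]
The constants $c$ and $C$ here do not depend on $C_4$. Choose $C_4$ so that the coefficient of $s$ is nonpositive. In both cases, $D_{l_*}\le C(\log n+\kappa_n\theta)/\sqrt n$.

Finally, apply Lemma \ref{l:lip}(a) to $(\hat X^n,\hat I^n)$ and $(X^*,I^*)$ on $[l_*d,(l_*+2)d]$, which contains $[t,t+1]$. It gives
\[
\mathcal E^n(t)\le CD_{l_*}+C\sum_{i\in\mathcal B_0}\varepsilon_i .
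\]
Together with \eqref{acc}, this proves \eqref{up}.
\end{proof}

\subsection{Optimality of the Rate}\label{s:low}

\begin{proof}[Proof of Theorem \ref{t:low}]
We find a short interval over which the network moves much farther than the diffusion does. Write $L=\log(nT)$, and assume that $L\le c_0n$ for a small constant $c_0\le1$. Let $\beta\in(0,1)$ be a small constant, and take $n_0$ so large that $\beta^4L\ge1$. Set $h=\beta^4L/n\le1$. Consider the intervals $[(i-1)h,ih]$ contained in $[0,T]$. Their number lies between $e^L/(2L)$ and $e^L$.

Apply Lemma \ref{l:energy} to single slots with $\theta=2L$, and use Gaussian tails for $W$. Outside an event of probability $Ce^{-L}$, we have $\|\hat X^n\|_T+\|X^*\|_T\le C\sqrt L$, and $W$ oscillates by at most $C\sqrt{hL}$ on each interval. By \eqref{reg} and Lemma \ref{l:lip}(c), the oscillation of $X^*$ on each interval is then at most
\[
C\big(\sqrt{hL}+h\sqrt L\big)\le C_5\beta^2L/\sqrt n,
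\]
where $C_5$ does not depend on $\beta$. If $c_0$ is small, we also have $V^n_k\ge nm_k/2$ on $[0,T]$ for all $k$.

By irreducibility, there are $k$ and $j$ with $q_{kj}>0$ and $a\in\{k,j\}$. Let $r=\lceil\beta L\rceil$. Then $r\le2\beta L\le nm_k/4$ if $c_0$ is small. Call an interval a \emph{success} if the network makes exactly $r$ jumps in it, all from $k$ to $j$. From any state with $V^n_k\ge nm_k/2$, the probability of a success is at least
\[
e^{-Cnh}\frac{(cnh)^r}{r!}\ge\exp\Big(-L\Big[C\beta^4+2\beta\log\frac{2}{c\beta^3}\Big]\Big)\ge e^{-L/3},
\]
provided that $\beta$ is small. By the Markov property, the probability that every interval starts with $V^n_k\ge nm_k/2$ and none is a success is at most $\exp(-e^{2L/3}/(2L))\le Ce^{-L}$.

On a success, $\hat X^n_a$ changes by at least $\beta L/\sqrt n$. Take $\beta\le1/(2C_5)$. Then $|\hat X^n_a-X^*_a|\ge\beta L/(4\sqrt n)$ at one endpoint of that interval. Each exceptional event above concerns only one of the two processes, so the conclusion holds for every coupling.
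\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Integrating \eqref{up} over $\theta$ gives the upper bound in (a). For $T\ge1$, a union bound over unit intervals gives
\[
\PP\Big(\|\hat X^n-X^*\|_T>C\,\frac{\log n+\kappa_n(\log T+\theta)}{\sqrt n}\Big)\le Ce^{-\theta},\qquad\theta\ge|x_0|^2 .
\]
This yields the upper bound in (b) and the sufficient conditions in (c). The lower bounds in (a) and (b) follow from Theorem \ref{t:low}. If $\log T_n\ge\delta\sqrt n$ along a subsequence for some $\delta>0$, then Theorem \ref{t:low} with $T=e^{\delta\sqrt n}$ shows that the error along it is at least $c\delta$ with probability tending to one. This proves necessity in (c).
\end{proof}

\appendix

\section{Proofs of Lemma \ref{l:lip} and Proposition \ref{p:hub}}\label{a:lip}

\subsection{The difference of two solutions}\label{a:diff}

Fix two solutions and a horizon $T$. Choose $w(0)$ with $x(0)-x'(0)=\Lambda(\tP-\Id)w(0)$, and set
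\[
w(t)=w(0)+\Lambda^{-1}(u(t)-u'(t)),\qquad \zeta(t)=(z-z')(t)-(z-z')(0).
\]
Let $\sigma=\max_a\|\zeta_a\|_T/\lambda_a$. The path $w$ is continuous, and \eqref{reg} gives
\begin{equation}\label{diff}
x_a-x'_a=\lambda_a\big((\tP w)_a-w_a\big)+\zeta_a .
\end{equation}

For $k\in\cK$, we have $\dot w_k=\eta_k(x_k-x_k')/\lambda_k$ almost everywhere. Hence, for $s\le t\le T$,
\begin{equation}\label{K}
\Big|w_k(t)-e^{-\eta_k(t-s)}w_k(s)-\int_s^t\eta_ke^{-\eta_k(t-r)}(\tP w)_k(r)\,dr\Big|\le\sigma\big(1-e^{-\eta_k(t-s)}\big).
\end{equation}

For $j\in\cJ$, we have $w_j=w_j(0)+y'_j-y_j$. On an interval where $w_j>(\tP w)_j+\sigma$, \eqref{diff} gives $x'_j>x_j\ge0$, so $y'_j$ is constant by \eqref{comp}. Thus
\begin{equation}\label{J0}
w_j\text{ is nonincreasing on every interval on which }w_j>(\tP w)_j+\sigma .
\end{equation}
Exchanging the two solutions replaces $w$ by $-w$. By continuity, \eqref{J0} and its mirror image imply
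\begin{equation}\label{J}
\min\Big\{w_j(s),\ \inf_{[s,t]}(\tP w)_j-\sigma\Big\}\le w_j(t)\le\max\Big\{w_j(s),\ \sup_{[s,t]}(\tP w)_j+\sigma\Big\}.
\end{equation}
Note that $(\tP w)_j$ is an average of coordinates in $\cK$, and $(\tP w)_k$ is an average of coordinates in $\cJ$.

\subsection{Proof of Lemma \ref{l:lip}}

Let $0\le t-s\le1$. Let $\phi_\cJ$ and $\phi_\cK$ be the largest values of $(w_a(r)-\max_bw_b(s))^+$ over $r\in[s,t]$ and over $a\in\cJ$ and $a\in\cK$, respectively. With $\eta=\max_k\eta_k$, \eqref{J} and \eqref{K} give
\[
\phi_\cJ\le\phi_\cK+\sigma,\qquad \phi_\cK\le(1-e^{-\eta})(\phi_\cJ+\sigma).
\]
Both quantities are therefore at most $C\sigma$. By iteration and symmetry, for all $s\le t\le T$ and all $a$,
\begin{equation}\label{maxp}
\min_bw_b(s)-C\sigma(1+t-s)\le w_a(t)\le\max_bw_b(s)+C\sigma(1+t-s).
\end{equation}
Part (a) follows from \eqref{maxp}, \eqref{diff}, and $y'_j-y_j=w_j-w_j(0)$. Part (b) is the case $\sigma=0$, in which $\|x-x'\|_*=\spn(w)$.

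For (c), write $x_j=f_j+\mu_jy_j$, where $f_j=z_j+\sum_kq_{kj}\eta_k\int_0^\cdot x_k$. The one-dimensional reflection formula gives
\[
\mu_j(y_j(t)-y_j(s))=\sup_{s\le r\le t}\big[f_j(s)-f_j(r)-x_j(s)\big]^+\le\osc(f_j;[s,t]),
\]
which proves the claim. \qed

\subsection{Proof of Proposition \ref{p:hub}}

Take $w(0)=0$. By Lemma \ref{l:lip}(a), we may assume that $\sigma>0$. By \eqref{diff}, it suffices to find a constant $A$ such that $\spn(w)<A\sigma$ on $[0,T]$. Put
\[
\alpha=\tfrac18\min_k(1-e^{-\eta_k}).
\]
In what follows, $A$ is large, and the other constants do not depend on it.

Suppose that $\spn(w)$ first reaches $A\sigma$ at a time $t_*\le T$. Let $s_0$ be the last earlier time at which $\spn(w)=(1-2\alpha)A\sigma$, and set
\[
v_a=\alpha+\frac{w_a-\min_bw_b(s_0)}{A\sigma}.
\]
Then $v$ satisfies \eqref{K}--\eqref{maxp} with $1/A$ in place of $\sigma$. Moreover, $v(s_0)\in[\alpha,1-\alpha]^d$ and
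\begin{equation}\label{wide}
\spn(v)\ge1-2\alpha\quad\text{on }[s_0,t_*].
\end{equation}
Since $\spn(v(t_*))=1$, there is a first time $t_1\in(s_0,t_*]$ at which a coordinate of $v$ equals $0$ or $1$. By symmetry, assume that it equals $1$. On $[s_0,t_1]$, all coordinates lie in $[0,1]$.

\emph{Step 1: the hub comes close to $1$.} Let $g_a=\min_{[s_0,t_1]}(1-v_a)\ge0$. By \eqref{K} and \eqref{J},
\[
g_a\ge\min\{\alpha,\ (\tP g)_a-1/A\}.
\]
So if $g_a<\alpha$ and $\tilde\pi_{ab}>0$, then $g_b\le(g_a+1/A)/\tilde\pi_{ab}$. Some $g_a$ is zero. For large $A$, irreducibility gives $g_b\le C_6/A<\alpha/2$ for every $b$.

In particular, there is a first time $t_2\in(s_0,t_1]$ at which $v_{j_0}=1-C_6/A$. By \eqref{maxp}, we have $t_2-s_0\ge2$ when $A$ is large. Also,
\begin{equation}\label{athub}
(\tP v)_{j_0}(t_2)\ge1-(C_6+1)/A .
\end{equation}
Otherwise, \eqref{J0} would make $v_{j_0}$ nonincreasing just before $t_2$, contrary to the choice of $t_2$.

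\emph{Step 2: every single-server coordinate is close to $1$ on average.} By \eqref{athub}, we have $1-v_k(t_2)\le C/A$ whenever $q_{kj_0}>0$. For such $k$, \eqref{K} gives
\[
\int_{t_2-2}^{t_2}\eta_ke^{-\eta_k(t_2-r)}\sum_j\tilde\pi_{kj}(1-v_j(r))\,dr\le C/A .
\]
By \eqref{hub}, every $j$ has $\tilde\pi_{kj}>0$ for one such $k$. Hence
\begin{equation}\label{avg}
\int_{t_2-2}^{t_2}(1-v_j(r))\,dr\le C/A\qquad\text{for all }j\in\cJ .
\end{equation}

\emph{Step 3: no coordinate is close to $0$ at time $t_2$.} Let $t\in[t_2-1,t_2]$. Apply \eqref{K} on $[t-1,t]$ and use \eqref{avg}. For large $A$ and all $k$,
\[
v_k(t)\ge1-e^{-\eta_k}-C/A\ge5\alpha .
\]
By \eqref{avg}, each $v_j$ is at least $1/2\ge4\alpha$ somewhere in $[t_2-1,t_2]$. The lower bound in \eqref{J} then gives $v_j(t_2)\ge\min\{4\alpha,5\alpha-1/A\}=4\alpha$. Thus $\spn(v(t_2))\le1-4\alpha$, which contradicts \eqref{wide}. \qed

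\section{Proof of Proposition \ref{p:con}}\label{a:con}

Consider two solutions whose inputs are continuous and differ by a constant. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $x'\equiv0$ and $y'\equiv0$;
\item[(ii)] for every $j$ and every $l=1,\dots,d$, each of $x_j$ and $x'_j$ has a zero in $[l-1,l]$.
\end{enumerate}
We claim that, for a constant $\rho\in(0,1)$,
\begin{equation}\label{contr}
\|x(d)-x'(d)\|_*\le\rho\|x(0)-x'(0)\|_* .
\end{equation}

Use the notation of Section \ref{a:diff}, now with $\sigma=0$. Let $D=\spn(w(0))$ and $g_a(t)=\max_bw_b(0)-w_a(t)$. By \eqref{maxp}, we have $g\ge0$.

We first find a station $b$ with $g_b\ge cD$ on $[0,d]$. By \eqref{K}, $g_k(t)\ge e^{-\eta_kt}g_k(0)$ for every $k$. In case (i), each $g_j$ is nondecreasing because $y'\equiv0$, so any $b$ with $g_b(0)=D$ will do. In case (ii), fix $b\in\cK$. After exchanging the two solutions if necessary, $g_b(0)\ge D/2$, so this $b$ will do.

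Next, suppose that $g_b\ge cD$ on $[l-1,d]$ and that $\tilde\pi_{ab}>0$. We show that $g_a\ge c'D$ on $[l,d]$ for a constant $c'>0$. For $a\in\cK$, this follows from \eqref{K}. For $a\in\cJ$, choose $s\in[l-1,l]$ with $x'_a(s)=0$. Then $w_a(s)\le(\tP w)_a(s)$ by \eqref{diff}, so \eqref{J} gives
\[
g_a(t)\ge\inf_{[s,t]}(\tP g)_a\ge\tilde\pi_{ab}\,cD,\qquad s\le t\le d .
\]
By irreducibility, at most $d-1$ such steps reach every station. Thus $\max_aw_a(d)\le\max_aw_a(0)-cD$. Since $\min_aw_a$ is nondecreasing, \eqref{contr} follows. Case (i) is part (a).

For (b), choose $R'$ so that every point of $\mathbb H$ within $\|\cdot\|_*$-distance one of $\{x\in\mathbb H:|x|\le R\}$ has Euclidean norm at most $R'$. For $F>0$, the pair $x\equiv0$, $y_j(t)=Ft$ is the solution for a linear input in $\mathbb H$. This input equals $G\varphi$ for a linear path $\varphi$ with $\varphi(0)=0$. Let
\[
\mathcal T_R=\{\omega:\omega(0)=0,\ \|\omega-\varphi\|_d<1\},
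\]
a set of positive Wiener measure. If $\omega\in\mathcal T_R$ and $|x(0)|\le R'$, then Lemma \ref{l:lip}(a) shows that the solution for $x(0)+G\omega$ satisfies $|y_j(t)-Ft|\le C(R'+1)$ on $[0,d]$. Here $C$ does not depend on $F$. Take $F>2C(R'+1)$. Then each $y_j$ increases on each interval $[l-1,l]$, so $x_j$ has a zero there. Hence \eqref{contr} holds for any two initial states of norm at most $R'$.

Now let $x(0)$ and $x'(0)$ be as in (b). Let $x''(0)\in\mathbb S$ be the point on the segment between them at $\|\cdot\|_*$-distance $\min\{D,1\}$ from $x'(0)$, and let $x''$ be the solution for $x''(0)+G\omega$. Apply \eqref{contr} to $x''$ and $x'$, and Lemma \ref{l:lip}(b) to $x$ and $x''$. The triangle inequality gives (b). \qed

\section{Proof of Proposition \ref{p:mart}}\label{a:mart}

Notation in this appendix is independent of the queueing model, and constants depend only on $q$, $\Theta$ and $A$. We replace the martingale increments by Gaussian ones, starting with the last. Each replacement also modifies the Brownian future, in such a way that its effect decays with time.

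\subsection{Replacing one increment}

Let $\xi$ be a centered random vector with law $\nu$ and $\EE e^{2|\xi|}\le\Theta$, and put $\delta=|\EE\xi\xi^\top-\Id|$. For $u>0$ and $y\in\R^q$, define
\[
a_\nu(u,y)=\frac{\EE[\xi\,e^{y\cdot\xi-u|\xi|^2/2}]}{\EE[e^{y\cdot\xi-u|\xi|^2/2}]},\qquad g_\nu(u,y)=a_\nu(u,y)-\frac{y}{1+u}.
\]

\begin{lemma}\label{l:one}
Let $B'$ be a standard Brownian motion independent of $\xi$, and let $s(r)=\xi+B'(r)$. For $p>0$, define
\begin{equation}\label{replace}
w(p)=s(p)-(p+1)\int_p^\infty g_\nu\Big(\frac1r,\frac{s(r)}r\Big)\frac{dr}{r(r+1)} .
\end{equation}
Then $w$ extends continuously to $p=0$ and has the law of $(B'(1+p))_{p\ge0}$. Moreover,
\begin{equation}\label{taylor}
|g_\nu(u,y)|\le C\big(\delta|y|+|y|^2+u\big)\qquad\text{for }u\le1,\ |y|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
By time inversion, $U(u)=u\,s(1/u)$ equals $u\xi$ plus a standard Brownian motion independent of $\xi$. By Bayes' formula, the conditional mean of $\xi$ given $(U(v))_{v\le u}$ is $a_\nu(u,U(u))$. The innovation process
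\[
\beta(u)=U(u)-\int_0^ua_\nu(v,U(v))\,dv
\]
is well defined because $\EE|a_\nu(v,U(v))|\le\EE|\xi|$. It is a continuous martingale in the filtration of $U$ with quadratic covariation $u\,\Id$, and hence a standard Brownian motion. Also,
\[
d\Big(\frac{U(u)}{1+u}\Big)=\frac{d\beta(u)}{1+u}+\frac{g_\nu(u,U(u))}{1+u}\,du .
\]
Integrate over $[0,1/p]$, multiply by $p+1$, and substitute $u=1/r$ in the last term. This gives
\[
w(p)=(p+1)\int_0^{1/p}\frac{d\beta(u)}{1+u}.
\]
Thus $w$ is a continuous centered Gaussian process with covariance $(1+\min\{p,p'\})\Id$. This proves the first assertion.

For $u\le1$ and $|y|\le1$, we have
\[
\big|e^{y\cdot\xi-u|\xi|^2/2}-1-y\cdot\xi\big|\le(|y|^2+u)|\xi|^2e^{|\xi|}.
\]
The numerator of $a_\nu$ is therefore $\EE[\xi\xi^\top]y+O(|y|^2+u)$, and the denominator is $1+O(|y|^2+u)$. By Jensen's inequality, the denominator is also at least $\exp(-\EE|\xi|^2/2)\ge c$. This proves \eqref{taylor}.
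\end{proof}

\subsection{Construction of the Brownian motion}

We construct standard Brownian motions $B^N,B^{N-1},\dots,B^0$ such that $B^i$ is independent of $\cF_i$. Start with $B^N$ and $N$ standard Brownian bridges, all independent of each other and of $\cF_N$.

Given $B^i$, let $\nu_i$ be the conditional law of $\xi_i$ given $\cF_{i-1}$, and put $s_i(r)=\xi_i+B^i(r)$. Define $w_i$ by \eqref{replace}, using $\nu_i$ and $s_i$. Set $B^{i-1}(1+p)=w_i(p)$ for $p\ge0$. For $r\in[0,1]$, let $B^{i-1}(r)$ be $rw_i(0)$ plus the $i$th bridge.

Conditionally on $\cF_{i-1}$, the vector $\xi_i$ and the Brownian motion $B^i$ are independent. By Lemma \ref{l:one}, the conditional law of $B^{i-1}$ is Wiener measure. This completes the induction.

Let $B=B^0$, and put $Y^i(t)=S_i+B^i(t-i)$ for $t\ge i$. Then $Y^0=B$, $Y^i(i)=S_i$, and
\begin{equation}\label{step}
Y^i(i+p)-Y^{i-1}(i+p)=s_i(p)-w_i(p).
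\end{equation}
It suffices to bound the finite random variable
\[
\Delta=\max_{0\le i\le N}\ \sup_{i\le t\le2N}|Y^i(t)-B(t)| .
\]

\subsection{An event of high probability}

Fix $L\ge\log N$. Outside an event of probability $Ce^{-L}$,
\begin{align}
|S_t-S_s|&\le C\big(L+\sqrt{L(t-s)}\big)&&\text{for }0\le s\le t\le N,\label{ap1}\\
\|B^i\|_r&\le C\sqrt{r(L+\log r)}&&\text{for }0\le i\le N,\ r\ge1.\label{ap2}
\end{align}
The first bound follows from $\EE[e^{v\cdot\xi_i}\mid\cF_{i-1}]\le e^{C|v|^2}$ for $|v|\le1$, Chernoff's bound, and a union bound. The second follows from Gaussian tails and a union bound over $i$ and dyadic $r$.

Choose $C_0\ge1$ so that \eqref{ap1} and \eqref{ap2} imply $|s_i(r)|\le r$ for all $i$ and all $r\ge C_0L$. Set $r_m=2^mC_0L$, and let $M$ be the least $m\ge0$ with $r_m>2N$. Then $M\le CL$.

We will twice use the following case of Young's convolution inequality:
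\begin{equation}\label{young}
\sum_{m=0}^M\frac1{r_m}\Big(\sum_{k=0}^m\sqrt{r_k}\,\alpha_k\Big)^2\le C\sum_{k=0}^M\alpha_k^2 .
\end{equation}
For an integer $t_0\in[0,2N]$, let $J_m(t_0)=[t_0-2r_m,t_0+2r_m]\cap[0,\infty)$ and $J_{-1}(t_0)=\emptyset$. Let $\sqrt{r_k}\,\alpha_k$ be the sum of the oscillations of $B$ over the at most two intervals that form $J_k(t_0)\setminus J_{k-1}(t_0)$. The $\alpha_k$ are independent and satisfy $\EE e^{c\alpha_k^2}\le2$. Hence $\sum_{k\le M}\alpha_k^2\le CL$ with probability at least $1-e^{-2L}$. By \eqref{young} and a union bound, outside an event of probability $Ce^{-L}$,
\begin{equation}\label{ap3}
\sum_{m=0}^M\frac{\osc(B;J_m(t_0))^2}{r_m}\le CL\qquad\text{for all integers }t_0\in[0,2N].
\end{equation}
The rest of the proof is pathwise, on the part of $\mathcal G$ where \eqref{ap1}, \eqref{ap2} and \eqref{ap3} hold.

\subsection{Summing the replacement errors}

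Fix $i\le N$ and $t\in[i,2N]$. For $m\ge0$, let $\mathcal I_m=\{1\le l\le N:0\le t-l<r_m\}$, and define
\begin{align*}
f_m&=r_m^{-1/2}\Big(\max_{l\in\mathcal I_m}\|s_l\|_{r_m}+\osc\big(S;\mathcal I_m\cup(\mathcal I_m-1)\big)\Big),\\
\gamma_m&=r_m^{-1/2}\sum_{l\in\mathcal I_m}\delta_l .
\end{align*}
Both are zero if $\mathcal I_m$ is empty. Note that $|\mathcal I_m|\le2r_m$.

We bound $f_m$ in two ways. By \eqref{ap1} and \eqref{ap2},
\begin{equation}\label{f1}
f_m^2\le C(L+m)\qquad\text{for all }m\ge0 .
\end{equation}
If $m\le M-2$, then $r_m\le N$. For $l\in\mathcal I_m$ and $r\le r_m$, the times $l-1$ and $l+r$ then lie in $J_m(\lfloor t\rfloor)\cap[0,2N]$. Since $s_l(r)=Y^l(l+r)-Y^{l-1}(l-1)$ and $S_l=Y^l(l)$, we get
\[
\sqrt{r_m}\,f_m\le4\Delta+2\osc\big(B;J_m(\lfloor t\rfloor)\big).
\]
Combine the two bounds with \eqref{ap3}, using only \eqref{f1} for $m\in\{M-1,M\}$. This gives
\begin{equation}\label{f2}
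\sum_{m=0}^Mf_m^2\le CL+C\sum_{m\ge0}\min\Big\{L,\frac{\Delta^2}{2^mL}\Big\}\le CL\big(1+\log(1+\Delta/L)\big).
\end{equation}

Next, \eqref{defect} gives $\gamma_m\le A\big(Lr_m^{-1/2}+f_m+r_m^{-1/2}\sum_{l\in\mathcal I_m}b_l\big)$. Apply the Cauchy--Schwarz inequality on each set $\mathcal I_k\setminus\mathcal I_{k-1}$, where $\mathcal I_{-1}=\emptyset$. Then use \eqref{young}, with $\alpha_k^2$ equal to the sum of $b_l^2$ over that set. Since $\sum_lb_l^2\le L$, we obtain
\begin{equation}\label{g2}
\sum_{m=0}^M\gamma_m^2\le CL+C\sum_{m=0}^Mf_m^2 .
\end{equation}

Now write $Y^i(t)-B(t)=\sum_{l=1}^i(Y^l(t)-Y^{l-1}(t))$. Every $l$ in this sum lies in $\mathcal I_M$. The terms with $l\in\mathcal I_0$, if there are any, add up to
\[
S_i-S_{i'}+B^i(t-i)-B^{i'}(t-i')
\]
for some $i'<i$ with $t-i'<r_0+1$. By \eqref{ap1} and \eqref{ap2}, this has norm at most $CL$.

Let $l\in\mathcal I_m\setminus\mathcal I_{m-1}$ with $1\le m\le M$. Then $p=t-l$ lies in $[r_{m-1},r_m)$, so \eqref{taylor} applies throughout the integral in \eqref{replace}. Split that integral over the intervals $[r_{k-1},r_k]$, $k\ge m$. By \eqref{step},
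\[
|Y^l(t)-Y^{l-1}(t)|\le C\sum_{k\ge m}\frac{r_m}{r_k}\Big(\frac{\delta_lf_k}{\sqrt{r_k}}+\frac{1+f_k^2}{r_k}\Big).
\]
The sum of these bounds over $l\in\mathcal I_m\setminus\mathcal I_{m-1}$ is at most
\[
C\sum_{k\ge m}2^{m-k}\big(\gamma_mf_k+1+f_k^2\big)\le C\sum_{k\ge m}2^{m-k}\big(1+\gamma_m^2+f_k^2\big).
\]
Summing over $m$ gives
\[
|Y^i(t)-B(t)|\le CL+C\sum_{m=0}^M(1+\gamma_m^2+f_m^2)+C\sum_{k>M}2^{M-k}(1+f_k^2).
\]
Insert \eqref{f1}--\eqref{g2}, use $M\le CL$, and take the supremum over $i$ and $t$. We obtain
\[
\Delta/L\le C\big(1+\log(1+\Delta/L)\big).
\]
Since $\Delta$ is finite, this forces $\Delta\le CL$. \qed

\end{document}
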